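# Sharp limits of Lagrangian cuts without state binarization in multistage stochastic lot-sizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Füllner, Sun and Rebennack select Lagrangian cuts by normalizing the dual problem. On a lot-sizing problem with continuous states they obtain better lower bounds, but a gap remains and the policies need not improve. We determine what any cut selection can achieve for single-item uncapacitated stochastic lot-sizing with free disposal and no initial stock. For arbitrary nonnegative costs and any scenario tree with $T$ stages, the best lower bound attainable with Lagrangian cuts is at least $1-1/e$ times the optimum. This constant is best possible for every $T\ge2$.

For a constant setup cost, no unit production costs and no lost sales, we then study the situations in which nested Benders decomposition finds no violated cut. On some instances, each of them has an almost exact lower bound and a policy that costs almost $2-1/T$ times the optimum, although the policy obtained without cuts is optimal. On others, $\ell^p$-deep cuts with $p<\infty$ stall at an $O(1/T)$ fraction of the optimum. If one horizontal cut per node is maintained, the policy in every such situation costs at most $2-1/T$ times the lower bound, which is sharp.

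## 1 Introduction

This paper gives a worst-case analysis of Lagrangian cuts in nested Benders decomposition (NBD) and stochastic dual dynamic integer programming (SDDiP) when the states are left continuous. We carry it out for stochastic lot-sizing, where the relevant constants can be found exactly.

### 1.1 Motivation and Prior Work

Lagrangian cuts are tight at binary states, which is why SDDiP converges [15]. Füllner, Sun and Rebennack [3] generate them from a normalized dual problem. A norm constraint yields *deep cuts*. A linear constraint, defined by a core point, yields *linear normalization (LN) cuts*, which can be facet-defining and Pareto-optimal. Their convergence theorem also requires binary states.

Binarization is too expensive for their larger capacitated lot-sizing instances, so they solve these with continuous states and without a guarantee [3, Sect. 5.5]. The new cuts raise the lower bounds, yet gaps of about 20% remain after several hours. Moreover, the best simulated policy comes from the weaker strengthened Benders cuts. This raises the question of how much a better normalization could gain, for the bound and for the policy.

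It is known that some gap can remain, because the expectation of convex envelopes may lie below the convex envelope of the expectation; see [14] and [2, Example 1]. Recent work responds by changing the type of cut, using scaled cuts [14], ReLU cuts [1, 2] or lattice cuts [9]. Additive error bounds for convex approximations of two-stage models are available in terms of the variation of the underlying densities [10]. We are not aware of a sharp multiplicative guarantee for linear Lagrangian cuts in a multistage lot-sizing model. The obstacle is that every stage takes a new envelope, so losses could compound.

Single-item stochastic lot-sizing itself is well studied. There are strong valid inequalities [4], exact algorithms that are polynomial in the size of the tree [5], approximation schemes [6] and cost-balancing policies [8]. We do not propose a competing algorithm. We use the model to measure the strength of a general-purpose method.

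Our proofs borrow several ideas. Lemma 2.1 is an elementary case of Scarf's $(s,S)$ structure [11]. Scaling a relaxed solution by $1/\alpha$ for a uniformly random $\alpha$ is a rounding device of Shmoys, Tardos and Aardal [12]. For two stages, the constant $1-1/e$ arises much as it does in the ski-rental problem [7]. Comparing two cost components separately with a lower bound is reminiscent of cost balancing [8].

### 1.2 Contribution

Unless stated otherwise, the results concern one uncapacitated item with free disposal and no initial stock.

(1) We prove that the best bound attainable with Lagrangian cuts is at least $1-1/e$ times the optimum, for all nonnegative costs and every horizon. We give matching instances for every $T\ge2$, so no normalization and no choice of trial points can guarantee more.

(2) We show that no positive constant is possible with capacities or without disposal. For several items with shared capacity and lost sales, we obtain a comparison with the capacity-dual bound at enlarged capacities.

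The remaining results also assume a constant setup cost, no unit production costs and no lost sales.

(3) We construct instances with i.i.d. demands on which every normalization, once it finds no more cuts, gives an almost exact bound and a policy of almost $2-1/T$ times the optimal cost. The value functions of the linear relaxation give an optimal policy on the same instances.

(4) We show that NBD can stall at an $O(1/T)$ fraction of the optimum with $\ell^p$-deep cuts, $p<\infty$, and with tight Pareto-optimal cuts. This order is the worst possible.

(5) We prove that with one horizontal cut per node, the policy costs at most $2-1/T$ times the lower bound whenever no violated cut remains. By (3), this factor is exact.

### 1.3 Structure

Sect. 2 defines the model and the cut approximations. Sect. 3 determines the best attainable lower bound. Sect. 4 treats the bounds and policies at which the decomposition methods stop, and Sect. 5 concludes. The longer proofs are in Appendix A.

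## 2 Problem Formulation

Consider a finite scenario tree with $T$ stages and root $r$. Node $n$ has probability $p_n>0$, parent $a(n)$ and children $\mathcal C(n)$. We write $p_{nm}=p_m/p_n$, and sums over $m$ range over $\mathcal C(n)$.

Node $n$ receives the stock $x_n=y_{a(n)}$, where $x_r=0$, and faces the demand $d_n$. It chooses a setup $\sigma_n$, a production quantity $q_n$, lost sales $\ell_n$ and an outgoing stock $y_n$ subject to

$$
y_n\le x_n+q_n+\ell_n-d_n,\quad 0\le q_n\le M\sigma_n,\quad 0\le \ell_n\le d_n,\quad 0\le y_n\le U,\quad \sigma_n\in\{0,1\}. \tag{1}
$$

The inequality in the stock balance models free disposal. Let $v^*$ be the minimum of

$$
\sum_n p_n\,(K_n\sigma_n+c_nq_n+w_n\ell_n+h_ny_n). \tag{2}
$$

**Assumption 1.** *All data are nonnegative. The value $w_n=\infty$ is allowed and forbids lost sales. The bound $U>0$ is at least the total demand of every scenario, and $M\ge2U$.*

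This assumption holds throughout, except where we explicitly modify the model. It ensures that $U$ and $M$ only serve to make the formulation compact.

As in [3], each node $m\neq r$ has its own cuts. Their maximum is a piecewise linear convex function $\psi_m$ on $[0,U]$. Given these functions, define

$$
\begin{aligned}
H_n(y)&=h_ny+\textstyle\sum_m p_{nm}\psi_m(y),\\
C_n(u)&=\min\{w_n\ell+H_n(y): y\le u+\ell-d_n,\ 0\le\ell\le d_n,\ 0\le y\le U\},\\
W_n(x)&=\min\Big\{C_n(x),\ K_n+\min_{u\ge x}\big(c_n(u-x)+C_n(u)\big)\Big\}.
\end{aligned} \tag{3}
$$

Thus $C_n(u)$ is the cost of continuing without production from stock $u\ge0$. It is polyhedral and convex, with value $+\infty$ in case of infeasibility. The function $W_n$ is the approximate value function, denoted $\underline Q_n$ in [3]. We write $\operatorname{co}W_n$ for its convex envelope on $[0,U]$.

The Lagrangian cut with multipliers $(\pi,\pi_0)$, $\pi_0\ge0$, is

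$$
\pi x+\pi_0\theta\ \ge\ \min_{z\in[0,U]}\big(\pi z+\pi_0W_n(z)\big). \tag{4}
$$

The framework of [3] maximizes the violation of (4) at the incumbent $(x,\theta)$, subject to a normalization of $(\pi,\pi_0)$.

The envelope has a simple form. Let $\nu_n$ be the minimum of $c_nu+C_n(u)$ over $u\ge0$, and let $u_n$ be a minimizer. Let $s_n\le u_n$ be the least $u\ge0$ with $c_nu+C_n(u)\le K_n+\nu_n$.

**Lemma 2.1.** *We have $W_n(x)=K_n+\nu_n-c_nx$ for $x<s_n$ and $W_n(x)=C_n(x)$ for $x\ge s_n$. There is a point $b_n$ with*

$$\min\{s_n,U\}\le b_n\le\min\{u_n,U\}$$

*such that $\operatorname{co}W_n$ is affine on $[0,b_n]$ and equals $W_n$ on $\{0\}\cup[b_n,U]$. If $b_n>0$, then $W_n(0)=K_n+\nu_n$.*

The proof is in Appendix A.1.

A *forward solution* solves the subproblems (3) from the root downwards. We denote its cost (2) by $\overline v$, and the current lower bound by $\underline v=W_r(0)$.

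**Definition 2.2.** *A family $\psi$ is* admissible *if $0\le\psi_n\le W_n$ for all $n\ne r$. An admissible family and a forward solution form a* stationary pair *if*

$$\psi_n(x_n)=\operatorname{co}W_n(x_n)\qquad\text{for all }n\neq r.$$

A run that starts from $\psi=0$ and adds linear cuts valid for the current $W_n$ stays admissible, because the $W_n$ never decrease. Stationarity means that no Lagrangian cut is violated at any incumbent, so it does not depend on the normalization. It also covers multi-cut SDDiP once no sample path can produce a violated cut.

NBD with facet-defining cuts reaches a stationary pair after finitely many iterations. Indeed, once the children of $n$ receive no more cuts, $\operatorname{co}W_n$ is fixed and has finitely many facets.

**Definition 2.3.** *The* complete family *$V$ is obtained by setting $\psi_n=V_n:=\operatorname{co}W_n$ from the leaves upwards. Its lower bound is denoted by $v^L$.*

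Each $V_n$ is the maximum of finitely many Lagrangian cuts, and $V$ is stationary with each of its forward solutions.

**Lemma 2.4.** *(i) Every admissible family satisfies $\underline v\le v^L\le v^*$.*

*(ii) For a stationary pair, put $g_n=W_n(x_n)-\operatorname{co}W_n(x_n)$. Then $\overline v-\underline v=\sum_np_ng_n$.*

*Proof.* (i) The recursion (3) is monotone in $\psi$. Backward induction shows that $\psi_n\le V_n$ and that $V_n$ is below the true value function.

(ii) By stationarity, $W_n(x_n)$ equals the cost paid at $n$ plus $\sum_mp_{nm}(W_m(x_m)-g_m)$. Multiply by $p_n$, sum over $n$, and use $g_r=0$. □

So $v^L$ is exactly the best bound that Lagrangian cuts can deliver.

## 3 The Best Attainable Lower Bound

### 3.1 A Guarantee Independent of the Horizon

**Theorem 3.1.** *Under Assumption 1, $v^L\ge(1-1/e)\,v^*$.*

The proof is in Appendix A.2, and its idea is as follows. By Lemma 2.1, taking the envelope allows the planner to exchange a stock $x<b_n$ for a fair lottery between $0$ and $b_n$. A real planner cannot do this, but can hold a randomly enlarged stock. We therefore use the operator

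$$
(\mathcal AF)(x)=\int_{1/e}^1F(x/\alpha)\,d\alpha . \tag{5}
$$

It leaves functions of the form $x\mapsto cx$ unchanged and multiplies constants by $1-1/e$. We show that the true value functions satisfy $\mathcal AQ_n\le V_n$ at every node. The main step is that this inequality survives taking the envelope without a further application of $\mathcal A$. The losses of different stages therefore do not compound.

### 3.2 Matching Instances

**Theorem 3.2.** *For every $T\ge2$ and $\varepsilon>0$ there is an instance satisfying Assumption 1, with stagewise independent demands, such that $v^L\le(1-1/e+\varepsilon)v^*$. For $T$ large in terms of $\varepsilon$, it can be chosen with a constant setup cost, no unit production costs and no lost sales.*

*Proof.* Fix an integer $N\ge3$. Let $c_n=0$, $w_n=\infty$, $U=2$, and $K_n=1$ for $n\ne r$. The root has no demand. At stage $t\ge2$ the demand is $jN^{-t}$, with $j$ uniform on $\{1,\dots,N\}$. The holding cost is $N^t$ at stage $t<T$ and zero at stage $T$.

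Carrying $zN^{-t-1}$ out of stage $t<T$ costs $z/N$. It leaves a probability of at least $1-z/N$ that a setup is needed at stage $t+1$. Hence $v^*\ge T-1$.

For the complete family, $H_n$ depends only on the stage $t$ of $n$. Put $k=\lfloor N/e\rfloor$ and $\eta_t=H_n(kN^{-t-1})$, so that $\eta_T=0$. Consider a node $m$ at stage $t+1$ with demand $jN^{-t-1}$. It satisfies $W_m(0)\le1+\eta_{t+1}$. It also satisfies $W_m(x)\le\eta_{t+1}$ for $x\ge(j+1)N^{-t-1}$, because $k\le N$. Convexity of $V_m$ gives

$$
\eta_t\le\eta_{t+1}+\kappa_N,\qquad \kappa_N=\frac kN+\frac1N\sum_{j=1}^N\Big(1-\frac k{j+1}\Big)^+ .
$$

Therefore $v^L\le K_r+(T-1)\kappa_N$. As $N\to\infty$,

$$\kappa_N\to\frac1e+\int_{1/e}^1\Big(1-\frac1{eu}\Big)du=1-\frac1e .$$

Take $K_r=0$ for the first claim and $K_r=1$ for the second. □

### 3.3 Capacities and Disposal

Two features of the model are needed for Theorem 3.1, already with two stages.

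**Example 3.3.** Let the root have no demand and no costs. Let the leaves have setup cost 1, no unit production cost and no lost sales.

(a) Suppose that the root can produce at most 1, and that a single leaf has demand $1+\delta$. Then $v^*=1$ and $v^L\le\delta$.

(b) Suppose instead that the stock balance is an equation. Take two equally likely leaves with demands $1$ and $1+\delta$ and holding cost $1/\delta$. Every root decision causes a cost of at least 1 at some leaf, so $v^*\ge1/2$. The stock $y_r=1$ shows that $v^L\le\delta/2$.

A weaker statement survives for capacitated lot-sizing with setup times [13]. Consider $J$ items, each as in Sect. 2 with finite $w_n$. They are linked by the constraints

$$\sum_j(\beta_jq_{nj}+\tau_j\sigma_{nj})\le B_n$$

with nonnegative data. Define $v^L$ by envelopes over $[0,U]^J$.

For prices $\zeta\ge0$, let $v^*(\zeta)$ be the optimal value when these constraints are dropped and capacity at node $n$ costs $\zeta_n$ per unit. Dualizing the capacities gives the bound

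$$z(B)=\sup_{\zeta\ge0}\Big(v^*(\zeta)-\sum_np_n\zeta_nB_n\Big).$$

**Corollary 3.4.** *In this model, $v^L\ge(1-1/e)\,z\big(\tfrac e{e-1}B\big)$.*

*Proof.* Fix $\zeta$. Let $V_{nj}$ be the complete family of item $j$ with costs $K_{nj}+\zeta_n\tau_j$ and $c_{nj}+\zeta_n\beta_j$. Put $\Gamma_n=\zeta_nB_n+\sum_mp_{nm}\Gamma_m$. By backward induction and weak duality, the convex function $\sum_jV_{nj}(x_j)-\Gamma_n$ lies below $W_n$, and hence below $V_n$. Theorem 3.1, applied to each item, gives

$$v^L\ge(1-1/e)v^*(\zeta)-\sum_np_n\zeta_nB_n.$$

Take the supremum over $\zeta$. □

## 4 Bounds and Policies of NBD and SDDiP

A decomposition method only adds cuts that are violated at its incumbents, and it returns a forward solution as its policy. We study both effects in the following setting.

**Assumption 2.** *For all $n$, we have $K_n=K>0$, $c_n=0$ and $w_n=\infty$.*

Then (3) reduces to

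$$
\nu_n=\min H_n,\qquad W_n=\min\{C_n,\,K+\nu_n\},\qquad \nu_n\le W_n\le K+\nu_n. \tag{6}
$$

A node that sets up chooses a minimizer $y_n$ of $H_n$. A node that does not set up has $W_n(x_n)=H_n(y_n)$ and $y_n\le x_n-d_n$.

**Lemma 4.1.** *Under Assumption 2, consider a stationary pair. Let $P$ be the probability that its forward solution sets up at least once. Then*

$$KP\le\underline v\le v^*\le KTP.$$

*Proof.* Let $F$ be the set of nodes that set up and have no ancestor that does. Then $P=\sum_{n\in F}p_n$. Before $F$ is reached, all stocks and costs are zero. Stationarity at zero stock gives $\psi_n(0)=W_n(0)$. Hence

$$\underline v=\sum_{n\in F}p_nW_n(0)=\sum_{n\in F}p_n(K+\nu_n)\ge KP.$$

Every scenario with a positive demand meets $F$. Producing each demand when it occurs therefore costs at most $KTP$. □

### 4.1 Better Bounds and Worse Policies

In the following instances, the conflict between bound and policy reported in [3] occurs for every normalization.

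**Theorem 4.2.** *Let $T\ge2$ and $0<\delta\le1/3$. There is an instance satisfying Assumption 2, with a constant holding cost, i.i.d. two-point demands after the root and $v^*=T$, such that:*

*(i) The family $\psi=0$ and the value functions of the linear relaxation both induce an optimal policy. The linear relaxation has value at most 1.*

*(ii) Every stationary pair satisfies $\underline v\ge(1-3\delta)T$ and $\overline v\ge(1-2\delta)(2T-1)$.*

The proof is in Appendix A.3. The demand is usually $1+\delta$ and occasionally $1$. The envelopes credit a stock of 1 with saving almost a whole setup, which makes it just worth holding. In fact it almost never saves one. At most stages the policy thus pays for both the stock and the setup.

### 4.2 Stalling of the Lower Bound

By Lemma 4.1, every stationary pair has $\underline v\ge v^*/T$. Despite Theorem 3.1, this order is attained by natural rules.

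**Theorem 4.3.** *For every $T\ge3$ there is an instance satisfying Assumption 2 on which NBD, started from $\psi=0$, is stationary after one iteration with*

$$\underline v\le\frac{20}{T+6}\,v^*.$$

*This holds for each of the following choices:*

*(a) $\ell^p$-deep cuts with $1\le p<\infty$;*

*(b) LN cuts whose core point $(\hat x,\hat\theta)\in\operatorname{epi}(\operatorname{co}W_n)$ has $0<\hat x<4$;*

*(c) cuts that are tight at the incumbent state and Pareto-optimal.*

The proof is in Appendix A.4. Case (b) includes core points obtained from a small perturbation of the incumbent state, but it does not include the midpoint rule of [3]. The instance has two scenarios, and its demands decrease geometrically over time.

### 4.3 Horizontal Cuts

In Theorem 4.3, the cuts fall below the minimum of $W_n$ at large stocks that the forward pass never visits. This is prevented by the *horizontal cut*

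$$\theta\ge\min_{z\in[0,U]}W_n(z),$$

which is (4) with $(\pi,\pi_0)=(0,1)$. It costs one subproblem solve and no dual optimization. It has to be added even when the incumbent satisfies it. Updating it in every backward pass preserves the finite termination argument of Sect. 2.

**Theorem 4.4.** *Under Assumption 2, consider a stationary pair with $\psi_n\ge\min_{[0,U]}W_n$ for all $n\ne r$. Then $\underline v$ is at least the expected setup cost of the forward solution, and also at least its expected holding cost. Moreover,*

$$\overline v\le(2-1/T)\,\underline v .$$

*For every $T\ge2$ the factor is best possible, even with $v^*$ in place of $\underline v$ and even for the complete family.*

The proof is in Appendix A.5. Table 1 collects the results.

**Table 1:** Worst cases under Assumption 2.

| Approximation | Infimum of $\underline v/v^*$ | Supremum of $\overline v/v^*$ |
|---|---|---|
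| Stationary pairs | $\Theta(1/T)$ | at least $2-1/T$ |
| Stationary pairs with horizontal cuts | at least $T/(2T-1)$ | $2-1/T$ |
| Complete family | at least $1-1/e$, sharp as $T\to\infty$ | $2-1/T$ |

**Remark 4.5.** No such policy guarantee holds for arbitrary setup costs. Let $0<\delta<1$, $c_n=0$ and $w_n=\infty$. The root has no demand, no setup cost and holding cost $3/4$, and all other holding costs vanish. Its two equally likely children have setup cost 1. The first has demand 1 and no later demand. The second has no demand, and its only child has demand $1+\delta$ and setup cost $1/\delta$.

For the complete family,

$$H_r(y)=\tfrac34y+\tfrac12(1-y)^++\tfrac12\big(1-\tfrac y{1+\delta}\big)^+,$$

so $y_r=1$. The second child does not set up, since continuing is valued at $1/(1+\delta)<1$. Hence $\overline v\ge1/(2\delta)$, whereas $v^*\le3/2$.

## 5 Conclusion

For uncapacitated single-item lot-sizing with free disposal and no initial stock, Lagrangian cuts without binarization can always certify a $1-1/e$ fraction of the optimum, and in the worst case no more. Under Assumption 2, adding only violated cuts can lose a factor of order $T$. One horizontal cut per node limits the loss at stationarity to $2-1/T$. No normalization guarantees a smaller factor for the policy at which the method stops, so an improvement has to change the policy or the type of cut.

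We do not know whether the worst lower bound with horizontal cuts tends to $1/2$ or to a larger fraction of the optimum. Our results are also worst-case statements. They do not show which of these effects causes the gaps on the capacitated instances of [3].

## A Proofs

We omit the index $n$ when a single node is considered.

### A.1 Proof of Lemma 2.1

*Proof.* Put $\tilde C(x)=C(x)+cx$ and $\tilde W(x)=W(x)+cx$. The convex function $\tilde C$ has its minimum $\nu$ at $u_n$. By (3), $\tilde W=\min\{\tilde C,K+\nu\}$ on $[0,u_n]$, and $\tilde W=\tilde C$ beyond $u_n$. This gives the formula for $W$.

If $s=0$, then $W$ is convex and we take $b=0$. If $s>U$, then $W$ is affine on $[0,U]$ and we take $b=U$.

Otherwise let $b$ minimize $R(x)=(\tilde C(x)-K-\nu)/x$ on $[s,\min\{u_n,U\}]$. Then $R(b)\le0$. The line $L(x)=K+\nu+R(b)x$ lies below $\tilde W$ on $[0,s)$ because $R(b)\le0$, and on $[s,\min\{u_n,U\}]$ by the choice of $b$. If $u_n<U$, it also lies below $\tilde W$ on $[u_n,U]$, where $\tilde W$ is nondecreasing.

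The function equal to $L$ on $[0,b]$ and to $\tilde W$ on $[b,U]$ is therefore a convex minorant of $\tilde W$. It agrees with $\tilde W$ on $\{0\}\cup[b,U]$ and is affine in between, so it is the envelope. Subtracting $cx$ completes the proof. □

### A.2 Proof of Theorem 3.1

*Proof.* Drop the upper bounds $U$ and $M$ from the true problem, keeping the rule that production requires a setup. This does not change $v^*$. Any solution can be made feasible again, at no extra cost, by capping $q_n$ at $M$ and $y_n$ at the largest total demand that can follow $n$.

Let $Q_n:[0,\infty)\to[0,\infty)$ be the value functions of this problem. They are nonincreasing, and $Q_r(0)=v^*$. Let $H_n,C_n,W_n$ belong to the complete family. We prove by backward induction that

$$
\mathcal AQ_n\le V_n\quad\text{on }[0,U]. \tag{7}
$$

At the root, (7) with $x=0$ reads $(1-1/e)v^*\le W_r(0)=v^L$.

Fix a node and assume (7) for its children, if it has any. Define

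$$
\begin{aligned}
G(u)&=\inf\Big\{w\ell+hy+\sum_mp_{nm}Q_m(y):\ 0\le y\le u+\ell-d,\ 0\le\ell\le d\Big\},\\
\mu(x)&=\inf_{u\ge x}\big(cu+G(u)\big).
\end{aligned}
$$

The function $G$ is nonincreasing, and $\mu$ is finite and nondecreasing. The Bellman equation is $Q(x)=\min\{G(x),K+\mu(x)-cx\}$. It implies

$$
\mu(x)-cx\le Q(x)\le K+\mu(x)-cx. \tag{8}
$$

Write $\varphi=\mathcal AQ$.

*Step 1: $\mathcal AG\le C$.* Let $C(u)$ be finite and attained at $(\ell,y)$. For $0<\alpha\le1$ we have

$$(\ell-d)/\alpha\le\min\{\ell/\alpha,d\}-d.$$

So $(\min\{\ell/\alpha,d\},\,y/\alpha)$ is feasible for $G(u/\alpha)$. Integrate over $\alpha$, using $\int_{1/e}^1d\alpha/\alpha=1$ and the induction hypothesis. This gives

$$
(\mathcal AG)(u)\le w\ell+hy+\sum_mp_{nm}(\mathcal AQ_m)(y)\le C(u).
$$

*Step 2: $\varphi\le W$.* Since $Q\le G$, Step 1 gives $\varphi\le C$. For $x\le u_n$ it also gives

$$
\nu=cu_n+C(u_n)\ \ge\int_{1/e}^1\Big(\frac{cu_n}\alpha+G\big(\tfrac{u_n}\alpha\big)\Big)d\alpha\ \ge\int_{1/e}^1\mu\big(\tfrac x\alpha\big)\,d\alpha\ \ge\Big(1-\frac1e\Big)\mu(x). \tag{9}
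$$

Applying $\mathcal A$ to the upper bound in (8) and using (9), we get $\varphi(x)\le K+\nu-cx$ for $x\le u_n$. By Lemma 2.1, $\varphi\le W$. This proves (7) on $\{0\}\cup[b,U]$.

*Step 3: the interval $0<x<b$.* For $0<u\le b\le u_n$, we use (8), the inequality $\mu(eu)\ge\mu(u)$ and (9) to obtain

$$
Q(u)-\frac{Q(eu)}e\ \le\ K+\mu(u)-cu-\frac{\mu(u)-ceu}e\ =\ K+\Big(1-\frac1e\Big)\mu(u)\ \le\ K+\nu. \tag{10}
$$

The right-hand side equals $W(0)$, because $b>0$. Substituting $u=x/\alpha$ in (5) yields

$$\frac{\varphi(x)}x=\int_x^{ex}\frac{Q(u)}{u^2}\,du.$$

Together with (10), this gives

$$
\frac{\varphi(x)}x-\frac{\varphi(b)}b=\int_x^b\Big(Q(u)-\frac{Q(eu)}e\Big)\frac{du}{u^2}\ \le\ W(0)\Big(\frac1x-\frac1b\Big).
$$

Since $\varphi(b)\le W(b)$, we conclude that

$$\varphi(x)\le\Big(1-\frac xb\Big)W(0)+\frac xb\,W(b)=\operatorname{co}W(x).$$

This completes the induction. □

### A.3 Proof of Theorem 4.2

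*Proof.* Let $K=1$, $U=2T$ and $d_r=1$. Every later demand $d$ equals $1$ with probability $\delta$ and $1+\delta$ otherwise. Put

$$
\omega=\mathbb E[1/d]=\frac{1+\delta^2}{1+\delta}<1,\qquad h=\frac{1+\delta^2/2}{1+\delta},\qquad \gamma=\omega-h>0 .
$$

All holding costs equal $h$. Note that $h>1/(1+\delta)>1-\delta$.

Checking the ranges $y<1$, $1\le y<1+\delta$ and $y\ge1+\delta$ shows that $hy+\mathbb P(d>y)\ge1$. Adding the setup at the root gives $v^*\ge T$. The policy that never holds stock costs $T$, so it is optimal.

(i) In the linear relaxation, production costs $1/M<h$ per unit. Its value functions are therefore $(d_n-x)^+/M$ plus a constant, and its value is at most $U/M\le1$. With these functions, or with $\psi=0$, every $H_n$ is strictly increasing. So the forward solution holds no stock.

(ii) Fix a stationary pair and put $\Delta_n=H_n(0)-\nu_n\ge0$. At leaves, $\Delta_n=0$. We claim that every non-leaf node $n$ that sets up has

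$$1\le y_n<1+\delta. \tag{11}$$

By (6), a child $m$ has $W_m=1+\nu_m$ on $[0,d_m)$ and $W_m\ge\nu_m$ everywhere. Hence $\psi_m(0)\le1+\nu_m$, and by stationarity

$$\psi_m(y_n)=\operatorname{co}W_m(y_n)\ge\nu_m+(1-y_n/d_m)^+.$$

Since $y_n$ minimizes $H_n$, it follows that

$$0\le\Delta_n\le f(y_n),\qquad f(y):=\mathbb E\min\{y/d,1\}-hy .$$

The function $f$ equals $\gamma y$ on $[0,1]$, decreases afterwards, and is negative for $y\ge1+\delta$. Thus $y_n<1+\delta$. We have also shown that $\Delta\le\gamma$ at every node that sets up.

Suppose that $y_n<1$. Then every child $m$ sets up, so $W_m(d_m)\le H_m(0)\le\nu_m+\gamma$. Without lost sales we have $s_m\ge d_m$. By Lemma 2.1, $\operatorname{co}W_m$ is therefore affine on $[0,d_m]$, with slope at most $-(1-\gamma)/d_m$. Using $\psi_m\le\operatorname{co}W_m$, with equality at $y_n$, we get

$$
H_n(1)-H_n(y_n)\le(1-y_n)\big(h-(1-\gamma)\omega\big)=-(1-y_n)\,\gamma\,(1-\omega)<0 .
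$$

This contradicts the choice of $y_n$ and proves (11).

Stock cannot grow without a setup, so every incoming stock is below $1+\delta$. Hence every node with demand $1+\delta$ sets up, and so does the root. By (11),

$$\overline v\ge(1-\delta)\big(T+(T-1)h\big)\ge(1-\delta)T+(1-2\delta)(T-1).$$

This is at least $(1-2\delta)(2T-1)$. Finally, $g_r=0$, and $g_n\le1$ by (6). Lemma 2.4 gives $\underline v\ge\overline v-(T-1)\ge(1-3\delta)T$. □

### A.4 Proof of Theorem 4.3

*Proof.* Let $K=1$. The root has two children of probability $1/2$. One starts a path whose nodes are named by their stages $2,\dots,T$. The other, called $o$, is followed by a path without demand. For $2\le t\le T$, put

$$a_t=2-2^{t-T}\in[1,2),\qquad b_t=4^{T-t+1}.$$

Note that $a_t=1+a_{t+1}/2$. Set $d_T=4$, and for $2\le t<T$ set

$$d_t=b_t-a_{t+1}b_{t+1}\ge b_t/2,\qquad h_t=\frac1{2b_{t+1}}.$$

Backward induction gives $\sum_{\tau\ge t}d_\tau\le b_t$. Let $D=\sum_{t=2}^Td_t-1$, and set $d_o=D$, $d_r=1$, $h_r=3/(4b_2)$ and $U=2b_2$. All other holding costs are 1.

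*The optimum.* For each $t\ge3$, either node $t$ sets up, or node $t-1$ pays at least $h_{t-1}d_t\ge1/4$ for holding. With the setup at the root, this gives $v^*\ge1+(T-2)/8=(T+6)/8$.

*The selected cut.* Suppose that $\operatorname{co}W(x)=a-\min\{x/b,1\}$ with $1\le a<2$ and $b\ge4$, and that the incumbent is $(0,0)$. We show that each rule selects $\theta\ge a-x/b$.

For (c), all other cuts that are tight at $0$ are steeper and therefore dominated.

For (b), an LN cut supports the epigraph at the point where the segment from the incumbent to the core point enters it [3, Corollary 3.24]. This point has $0<x<b$, where the supporting line is unique.

For (a), cuts with $\pi_0=0$ are not violated. The cut with slope $-\lambda$ has depth $I(\lambda)/\|(\lambda,1)\|_p$, where

$$I(\lambda)=\min_x\big(\operatorname{co}W(x)+\lambda x\big).$$

For $\lambda\ge1/b$ we have $I(\lambda)=a$, and the norm increases strictly with $\lambda$. For $\lambda=1/b-\xi$ with $\xi>0$ we have

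$$I(\lambda)\le a-\xi b<a(1-\xi),\qquad \|(\lambda,1)\|_p\ge(1-\xi)\|(1/b,1)\|_p .$$

So $\lambda=1/b$ is the unique maximizer of the depth.

*The first iteration.* All holding costs are positive, so all incumbents are $(0,0)$. We claim that the backward pass produces

$$\operatorname{co}W_t(x)=a_t-\min\{x/b_t,1\},\qquad \psi_t(x)=(a_t-x/b_t)^+. \tag{12}$$

This is clear for $t=T$. Assume it for $t+1$. Then $H_t$ decreases with slope $-1/(2b_{t+1})$ from $H_t(0)=a_{t+1}$ to its minimum $\nu_t=a_{t+1}/2=a_t-1$, attained at $a_{t+1}b_{t+1}$. Since $H_t(0)<a_t=1+\nu_t$, node $t$ sets up only if $x<d_t$. Thus

$$
W_t(x)=\begin{cases}a_t,&x<d_t,\\ a_t-1+2(b_t-x)^+/b_t,&x\ge d_t.\end{cases}
$$

Its envelope is the one in (12), and the selected cut gives $\psi_t$. In the same way, $\psi_o(x)=(1-x/D)^+=\operatorname{co}W_o(x)$. The nodes after $o$ have $W=\psi=0$.

*The second forward pass.* On $[0,D]$, the slope of $H_r$ is

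$$\frac3{4b_2}-\frac1{2b_2}-\frac1{2D}<0.$$

Beyond $D$ it is at least $1/(4b_2)$. So $y_r=D$. The nodes $2,\dots,T-1$ then neither set up nor dispose of stock. Hence

$$x_t=\sum_{\tau\ge t}d_\tau-1\in(0,b_t)\qquad\text{for }2\le t\le T.$$

By (12), the pair is stationary. Its bound is $\underline v\le1+H_r(0)=1+\tfrac12+\tfrac{a_2}2<\tfrac52$. Comparing with $v^*\ge(T+6)/8$ proves the theorem. □

### A.5 Proof of Theorem 4.4

*Proof.* Let $v_K$ and $v_h$ be the expected setup and holding costs of the forward solution, so that $\overline v=v_K+v_h$. By Lemma 2.4, the gap $g:=\overline v-\underline v$ equals $\sum_np_ng_n$. With $F$ and $P$ as in Lemma 4.1, we prove

$$g+KP\le v_K\qquad\text{and}\qquad g\le v_h. \tag{13}$$

*Preliminaries.* By (6) and the horizontal cuts,

$$\nu_m\le\psi_m\le K+\nu_m\qquad\text{for all }m\ne r. \tag{14}$$

Comparing $H_n(0)$ with the value of $H_n$ at a minimizer, and using $h_n\ge0$, gives

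$$H_n(0)-\nu_n\le K. \tag{15}$$

Let $D_n\le U$ be the largest total demand on a path starting at $n$. We claim that $W_n=\nu_n$ on $[D_n,U]$. If this holds for the children, then (14) and admissibility give $\psi_m=\nu_m$ on $[D_m,U]$. So $H_n$ has a minimizer in $[0,D_n-d_n]$, which proves the claim for $n$. In particular,

$$W_n(U)=\nu_n. \tag{16}$$

Finally, put $\epsilon_n=W_n(x_n)-\nu_n\in[0,K]$. Stationarity and (14) give $\epsilon_m-g_m=\psi_m(x_m)-\nu_m\ge0$.

*Step 1: comparison with the setup cost.* Every node satisfies

$$\epsilon_n\le K\sigma_n+\sum_mp_{nm}(\epsilon_m-g_m). \tag{17}$$

This is clear if $\sigma_n=1$ or $\epsilon_n=0$. Otherwise $y_n$ minimizes $H_n$ on $[0,x_n-d_n]$ but not on $[0,U]$. A global minimizer $S$ then satisfies $S>y_n$, and

$$\epsilon_n=H_n(y_n)-H_n(S)\le\sum_mp_{nm}\big(\psi_m(y_n)-\psi_m(S)\big)\le\sum_mp_{nm}(\epsilon_m-g_m).$$

Multiply (17) by $p_n$ and sum over $F$ and all descendants of $F$. The terms $\epsilon_n$ cancel except on $F$, where $\epsilon_n=K$. A node that is not a proper descendant of $F$ has $x_n=0$ and hence $g_n=0$. This proves the first inequality in (13).

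*Step 2: comparison with the holding cost.* Let $-\lambda_n$ be the right derivative of $\operatorname{co}W_n$ at $x_n$, and let $-\rho_n$ be the right derivative of $H_n$ at $y_n$. At the endpoint $U$, set the respective quantity to zero. By (16), $\operatorname{co}W_n$ is nonincreasing, so $\lambda_n\ge0$.

Each $\psi_m$ touches $\operatorname{co}W_m$ from below at $y_n$. If $y_n<U$, its right derivative there is at most $-\lambda_m$. Consequently

$$\sum_mp_{nm}\lambda_m\le h_n+\rho_n, \tag{18}$$

and this is trivial if $y_n=U$. We next show that

$$g_n+\rho_ny_n\le\lambda_nx_n. \tag{19}$$

*Case 1: $g_n>0$.* By Lemma 2.1, $0<x_n<b_n$ and

$$\lambda_nx_n=K+\nu_n-\operatorname{co}W_n(x_n)=K-\epsilon_n+g_n.$$

If $\sigma_n=1$, then $y_n$ minimizes $H_n$, so $\rho_n\le0$ and (19) follows. If $\sigma_n=0$, then $y_n\le x_n<U$. Convexity and (15) give

$$\rho_ny_n\le H_n(0)-H_n(y_n)\le K-\epsilon_n,$$

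and (19) follows again.

*Case 2: $g_n=0$.* We may assume $\rho_n>0$. Then $y_n<U$ does not minimize $H_n$, so $\sigma_n=0$ and $W_n(x_n)=H_n(y_n)>\nu_n$. By (16), $x_n<U$. For small $\xi\ge0$,

$$\operatorname{co}W_n(x_n+\xi)\le W_n(x_n+\xi)\le H_n(y_n+\xi),$$

with equality at $\xi=0$. Hence $\rho_n\le\lambda_n$. Since $y_n\le x_n$, (19) follows.

Combining (18) and (19), and using $x_m=y_n$, gives

$$g_n+\sum_mp_{nm}\lambda_mx_m\le\lambda_nx_n+h_ny_n .$$

Multiply by $p_n$ and sum over the tree. Since $x_r=0$, we obtain $g\le v_h$.

*Conclusion.* From (13) and $\underline v=v_K+v_h-g$ we get $\underline v\ge v_h+KP$ and $\underline v\ge v_K$. Adding these inequalities and using $KP\ge\underline v/T$ from Lemma 4.1 yields

$$\overline v\le2\underline v-KP\le(2-1/T)\,\underline v.$$

The complete family satisfies the hypotheses of the theorem. Sharpness therefore follows from Theorem 4.2 as $\delta\to0$. □
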